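\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title[Social optima without uniform convexity]
{Linear-Quadratic-Gaussian Mean-Field Social Optima without Uniform Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear-quadratic-Gaussian (LQG) social optimization for $N$ weakly coupled agents with multiplicative noise, without assuming uniform convexity. Optimal controls need not exist, and the Riccati equations need not be solvable. Under a joint convexity condition, which holds for all positive semidefinite weights and for some indefinite ones, we prove that $N$ fully informed agents do no better than a mean-field agent whose noise variance is multiplied by $1-1/N$. Consequently, explicit decentralized controls are asymptotically socially optimal at all but countably many of the noise levels covered by the condition. Every countable set of levels occurs as the exceptional set of some model. For constant coefficients and positive semidefinite weights, there is no exceptional level if the terminal weight is zero or positive definite. For other terminal weights, decentralization can fail. We give a time-invariant model in dimension six, with decoupled dynamics and positive semidefinite weights, whose centralized value is zero for every $N\ge2$, while every decentralized control costs at least $(1-1/N)/3$ per agent.
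\end{abstract}

\maketitle

\section{Introduction}

Let $W_1,\dots,W_N$ be independent scalar Brownian motions on a complete probability space. We consider $N\ge2$ cooperating agents on a finite horizon $[0,T]$. The state of agent $i$ satisfies
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i+Fx^{(N)})\,dt+\sqrt\theta\,(Cx_i+Du_i+\tilde Fx^{(N)})\,dW_i,\qquad x_i(0)=\xi_0,
\end{equation}
where $x^{(N)}=\frac1N\sum_i x_i$ is the state-average and $\xi_0\in\mathbb R^n$. Its cost is
\begin{equation}\label{cost}
\mathcal J_i(u)=\E\Big\{\int_0^T\big(\|x_i-\Gamma x^{(N)}-\eta\|_Q^2+\|u_i\|_R^2\big)dt+\|x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta\|_G^2\Big\},
\end{equation}
and the team minimizes the social cost per agent
\begin{equation}\label{social}
J_N(u)=\frac1N\sum_{i=1}^N\mathcal J_i(u).
\end{equation}
Up to normalization, this is the model of Qiu, Huang and Xie \cite{QHX}. The \emph{noise level} $\theta>0$ could be absorbed into $C,D,\tilde F$. We display it because our results are expressed through the dependence on it.

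Two features of \eqref{state}--\eqref{social} matter here.
\begin{itemize}
\item A centralized control needs the states of all agents. The purpose of mean-field theory is to replace it by decentralized controls, whose loss per agent vanishes as $N\to\infty$. This property is called asymptotic social optimality.
\item The noise is multiplicative, so a control can be expensive through the risk it creates even if it has no direct cost. Singular weights are therefore natural. In mean-variance portfolio selection \cite{ZL}, for example, $R=0$.
\end{itemize}

Asymptotic social optimality was established by Huang, Caines and Malham\'e \cite{HCM} for additive noise and $R>0$. For \eqref{state}--\eqref{social}, a loss of order $1/\sqrt N$ is obtained in \cite{QHX} under uniform convexity and solvability of a consistency condition system. Wang and Zhang \cite{WZ} treat indefinite weights when two Riccati equations are solvable. For a closely related model, Huang and Yang \cite{HY} obtain the order $1/N$ under asymptotic solvability, a notion that includes a uniform positive lower bound on the effective control weight. See also \cite{WZFL} for finite populations and \cite{BJ} for estimates uniform in time. The nonlinear limit theorems of \cite{La,DPT} assume a running cost that is coercive in the control.

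On the other hand, the social cost is convex as soon as $Q,R,G\ge0$ \cite[Proposition 3.1]{QHX}. To our knowledge it has not been decided whether this suffices for asymptotic social optimality. We show that it does not, and that the failure is confined to a countable set of noise levels.

The absence of uniform convexity causes the following difficulties.
\begin{enumerate}
\item Nearly optimal controls may be arbitrarily large for fixed $N$. The state-average then need not be close to its expectation, so the usual mean-field estimates do not apply to the centralized problem.
\item There may be no optimal control to vary. The person-by-person argument and its consistency condition system are then unavailable.
\item The value of a singular problem is in general only upper semicontinuous in its data. A perturbation of size $1/N$ can change it by an amount of order one.
\end{enumerate}

Let $V_N(\theta)$, $V_N^d(\theta)$ and $V(\theta)$ be the centralized, decentralized and mean-field values. Our main results are the following.
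\begin{itemize}
\item Under the convexity condition (A3) at a level $\theta_0$, we prove the comparison principle
\[
V_N(\theta)\ge V\big((1-1/N)\theta\big)\qquad\text{whenever }(1-1/N)\theta\ge\theta_0
\]
(Theorem \ref{thm:comp}). Condition (A3) holds with $\theta_0=0$ if $Q,R,G\ge0$. It follows that explicit decentralized controls are asymptotically socially optimal at all but countably many $\theta>\theta_0$ (Theorem \ref{thm:main}).
\item For constant coefficients with $Q,R\ge0$ and either $G=0$ or $G>0$, these controls are asymptotically socially optimal at every noise level (Theorem \ref{thm:const}). For $Q\gg0$, $G>0$ and any $R\ge0$, the least decentralized loss is $O(1/N)$ at almost every level, and at every level if the coefficients are constant (Theorem \ref{thm:rate}).
\item There is a model with constant coefficients, $F=\tilde F=0$ and $Q,R,G\ge0$ for which $V_N(1)=0$ for all $N\ge2$, but $V_N^d(1)\to1/3$ (Theorem \ref{thm:ex1}). With time-dependent coefficients, any countable set of noise levels can be the exact set of failure (Theorem \ref{thm:ex2}).
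\end{itemize}

The mechanism behind the failure is simple. A fraction $1/N$ of the variance produced by each agent goes into the state-average, and so does not disperse the population. With multiplicative noise, the control that corrects a dispersion produces new noise, of which a further fraction $1/N$ goes into the average. If this cycle runs many more than $N$ times, the small fractions compound. The team then converts idiosyncratic risk into a common noise of its own making, which requires it to observe the state-average.

Several tools are borrowed. Splitting the state into its average and the deviations from it is standard \cite{AM,Yo}. The perturbation $R+\lambda I$ is used as in \cite{SLY}. Appendix A adapts the geometric theory of deterministic singular control \cite{HS,Sch}; invariant subspaces for stochastic systems appear in \cite{BQT}. Its last step is an iteration of the type introduced by Lebeau and Robbiano \cite{LR}.

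Section 2 states the problems, and Section 3 treats convexity. Section 4 proves the comparison principle. The decentralized controls are designed in Section 5, and their asymptotic optimality is studied in Section 6. Section 7 contains the two examples, and Section 8 concludes.

\section{Problem formulation}

\emph{Notation}: We write $|x|$ for the Euclidean norm, and $\|x\|_S^2=x^TSx$ for a symmetric matrix $S$. The relation $S\gg0$ means $S(t)\ge cI$ a.e.\ for some $c>0$. The symbol $\Av$ stands for $\frac1N\sum_{i=1}^N$, and $z^{(N)}=\Av z_i$. We put
\[
\hat A=A+F,\qquad \hat C=C+\tilde F,\qquad \theta_N=(1-1/N)\theta .
\]
The augmented filtrations of $W_i$ and of $(W_1,\dots,W_N)$ are $\mathbb F^i$ and $\mathbb F$. Inequalities between functions of time hold almost everywhere. The letter $L$ denotes constants that may depend on the data and on $\theta$, but not on $N$ or on the regularization parameter $\lambda$ introduced below.

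The following assumptions are always in force.

\medskip\noindent\textbf{(A1)} $A,C,F,\tilde F\in L^\infty(0,T;\mathbb R^{n\times n})$ and $B,D\in L^\infty(0,T;\mathbb R^{n\times m})$.

\smallskip\noindent\textbf{(A2)} $Q,R,\Gamma$ are bounded measurable matrix functions, $\eta\in L^2(0,T;\mathbb R^n)$, and $G,\bar\Gamma,\bar\eta$ are constant. The weights $Q,R,G$ are symmetric.

\medskip
Let $\mathcal U_c$ be the set of square-integrable $\mathbb F$-progressive controls $(u_1,\dots,u_N)$. Let $\mathcal U_i$ be the set of square-integrable $\mathbb F^i$-progressive controls $u_i$.

\begin{problem}
Minimize $J_N$ over $\mathcal U_c$. The infimum is denoted by $V_N(\theta)$.
\end{problem}
\begin{problem}
Minimize $J_N$ over $\mathcal U_1\times\dots\times\mathcal U_N$. The infimum is denoted by $V^d_N(\theta)$.
\end{problem}
\begin{problem}\label{PMF}
For a single agent, minimize the cost $J(u)$ obtained from \eqref{state} and \eqref{cost} by replacing $x^{(N)}$ with the expectation of its own state. The infimum is denoted by $V(\theta)$.
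\end{problem}

\begin{definition}
Decentralized controls $u^N$ are \emph{asymptotically socially optimal} at level $\theta$ if $J_N(u^N)-V_N(\theta)\to0$. The level $\theta$ is \emph{exceptional} if no such sequence exists.
\end{definition}

\section{Convexity}

\subsection{Two low-dimensional problems}
The \emph{isolated problem} at level $\theta\ge0$, started from $(t,x)$, has state equation
\[
dy=(Ay+Bv)\,ds+\sqrt\theta\,(Cy+Dv)\,dW,\qquad y(t)=x,
\]
and cost $\E\{\int_t^T(\|y\|_Q^2+\|v\|_R^2)ds+\|y(T)\|_G^2\}$. If this cost is always nonnegative, its infimum is a quadratic form in $x$ (Lemma \ref{lem:P}). We denote it by $\|x\|^2_{P_\theta(t)}$.

The \emph{mean problem} is deterministic. For a bounded measurable symmetric matrix function $S$, let
\begin{equation}\label{M}
\begin{aligned}
\cM(S;\hat x,\hat u)={}&\int_0^T\big(\|(I-\Gamma)\hat x-\eta\|_Q^2+\|\hat u\|_R^2+\|\hat C\hat x+D\hat u\|_S^2\big)dt\\
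&+\|(I-\bar\Gamma)\hat x(T)-\bar\eta\|_G^2 .
\end{aligned}
\end{equation}
Let $\Phi(S)$ be its infimum over $\hat u\in L^2(0,T;\mathbb R^m)$, where $\dot{\hat x}=\hat A\hat x+B\hat u$ and $\hat x(0)=\xi_0$. The map $\Phi$ is nondecreasing.

\medskip\noindent\textbf{(A3)} There is $\theta_0\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] The isolated cost at level $\theta_0$ is nonnegative for every initial time, initial state and control.
\item[(b)] The same holds for the mean problem with $S=\theta_0P_{\theta_0}$ and $\eta=0$, $\bar\eta=0$.
\item[(c)] $\Phi(\theta_0P_{\theta_0})>-\infty$.
\end{enumerate}

Conditions (a) and (b) express joint convexity in the initial state and the control. If $Q,R,G\ge0$, then (A3) holds with $\theta_0=0$. It also admits negative control weights. For example, it holds with $\theta_0=1$ if $n=m=1$, $D=G=1$, $R=-1$ and all other coefficients vanish.

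We use the following result of Sun, Li and Yong \cite{SLY}. Consider a homogeneous linear-quadratic problem with bounded deterministic coefficients, possibly with a cross term. Suppose that its cost from the zero state at time zero is at least $\lambda\E\int_0^T|v|^2dt$ for some $\lambda>0$. Then its Riccati equation has an absolutely continuous solution on $[0,T]$ whose effective control weight is uniformly positive definite, and this solution gives the value from every initial time and state.

For an absolutely continuous symmetric $H$, put
\[
\mathcal L^\lambda_\theta[H](x,v)=x^T\dot Hx+2x^TH(Ax+Bv)+\theta\|Cx+Dv\|_H^2+\|x\|_Q^2+\|v\|^2_{R+\lambda I}.
\]

\begin{lemma}\label{lem:P}
Assume {\rm(A3)(a)}, and let $\theta\ge\theta_0$ and $\lambda>0$. The isolated problem with control weight $R+\lambda I$ has an absolutely continuous value matrix $P=P^\lambda_\theta$, with $P(T)=G$ and
\begin{equation}\label{ric}
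\mathcal L^\lambda_\theta[P](x,v)=\|v-\Theta x\|^2_\Upsilon,
\end{equation}
where $\Upsilon=R+\lambda I+\theta D^TPD\gg0$ and $\Theta=-\Upsilon^{-1}(B^TP+\theta D^TPC)$. Moreover:
\begin{enumerate}
\item[(i)] If $H(T)\le G$ and $\mathcal L^\lambda_\theta[H]\ge0$, then $H\le P^\lambda_\theta$.
\item[(ii)] $0\le P^\lambda_\theta\le LI$, and $P^\lambda_\theta\downarrow P_\theta$ pointwise as $\lambda\downarrow0$.
\item[(iii)] $P_\theta$ is nondecreasing in $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $H$ as in (i), It\^o's formula shows that every regularized cost from $(t,x)$ is at least $\|x\|^2_{H(t)}$. At level $\theta_0$, the quoted result gives $P^\lambda_{\theta_0}\ge0$ and \eqref{ric}. Hence $\mathcal L^\lambda_\theta[P^\lambda_{\theta_0}]\ge0$ for $\theta\ge\theta_0$. So the regularized costs at level $\theta$ are nonnegative for all $\lambda>0$, and (A3)(a) holds at level $\theta$. The quoted result now gives $P^\lambda_\theta$ and \eqref{ric}, and (i) follows. The same comparison between any two levels gives monotonicity in $\theta$. The zero control gives the upper bound in (ii), and the convergence follows by exchanging the infima over $\lambda$ and over controls.
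\end{proof}

\begin{lemma}\label{lem:jensen}
Assume {\rm(A3)}, and let $S\ge\theta_0P_{\theta_0}$. Suppose that $dX=(\hat AX+BU)dt+dZ$ and $X(0)=\xi_0$, where $U$ is square-integrable and progressive and $Z$ is a continuous square-integrable martingale. Then $\E\cM(S;X,U)\ge\Phi(S)$.
\end{lemma}

\begin{proof}
The pair $(\E X,\E U)$ is admissible in the mean problem. The difference $\E\cM(S;X,U)-\cM(S;\E X,\E U)$ is the expected homogeneous cost of $(X-\E X,U-\E U)$. It suffices to show that it is nonnegative for $S=\theta_0P_{\theta_0}$. By (A3)(b), the homogeneous mean problem with control weight increased by $\lambda I$ has a Riccati solution $\Pi^\lambda\ge0$. By It\^o's formula for $\|X-\E X\|^2_{\Pi^\lambda}$, the difference is at least
\[
\E\int_0^T\Tr\big(\Pi^\lambda\,d\langle Z\rangle\big)-\lambda\E\int_0^T|U-\E U|^2dt .
\]
The first term is nonnegative. Let $\lambda\downarrow0$.
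\end{proof}

\subsection{The mean-field value}
Suppose that $dx=(Ax+Bu+f)dt+\sqrt\theta(Cx+Du+g)dW$, with $f,g$ and $x(0)$ deterministic. The control may be adapted to any filtration in which $W$ is a Brownian motion. Put $y=x-\E x$, $v=u-\E u$ and $\hat\sigma=\E(Cx+Du+g)$. The diffusion coefficient of $y$ is $\sqrt\theta(Cy+Dv+\hat\sigma)$, and $Cy+Dv$ has mean zero. It\^o's formula and \eqref{ric} therefore give
\begin{equation}\label{centered}
\E\Big\{\int_0^T\big(\|y\|_Q^2+\|v\|_{R+\lambda I}^2\big)dt+\|y(T)\|_G^2\Big\}
=\theta\int_0^T\|\hat\sigma\|^2_{P^\lambda_\theta}dt+\E\int_0^T\|v-\Theta y\|_\Upsilon^2dt .
\end{equation}
Let $V^\lambda(\theta)=\inf_u\{J(u)+\lambda\E\int_0^T|u|^2dt\}$, so that $V^\lambda(\theta)\downarrow V(\theta)$ as $\lambda\downarrow0$.

\begin{proposition}\label{prop:V}
Assume {\rm(A3)}, and let $\theta\ge\theta_0$ and $\lambda>0$. Then
\begin{equation}\label{Vlam}
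V^\lambda(\theta)=\min_{\hat u}\Big\{\cM(\theta P^\lambda_\theta;\hat x,\hat u)+\lambda\int_0^T|\hat u|^2dt\Big\},
\qquad V(\theta)=\Phi(\theta P_\theta).
\end{equation}
In particular, $V$ is finite and nondecreasing on $[\theta_0,\infty)$.
\end{proposition}

\begin{proof}
In Problem \ref{PMF}, put $\hat x=\E x$ and $\hat u=\E u$. The regularized cost equals $\cM(0;\hat x,\hat u)+\lambda\int|\hat u|^2dt$ plus the left side of \eqref{centered}, with $\hat\sigma=\hat C\hat x+D\hat u$. For any given $\hat u$, the control $u=\hat u+\Theta(x-\hat x)$ makes the last term of \eqref{centered} vanish. This proves the first formula. The minimum is attained because the functional is uniformly convex by (A3)(b). The second formula follows by exchanging the infima over $\lambda$ and $\hat u$ and using dominated convergence. The last assertion follows from Lemma \ref{lem:P} and (A3)(c).
\end{proof}

\section{Comparison with a single agent}

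The following condition says that the noise in the state-average is harmless. It is used only for cases of equality.

\medskip\noindent\textbf{(H)} There is a subspace $\cN\subset\mathbb R^n$ that contains the ranges of $C,D,\tilde F$ and satisfies
\[
\hat A\cN\subset\cN,\qquad \hat C\cN=Q(I-\Gamma)\cN=G(I-\bar\Gamma)\cN=\{0\}.
\]

\begin{theorem}\label{thm:comp}
Assume {\rm(A3)} and $\theta_N\ge\theta_0$. Then
\begin{equation}\label{comp}
V_N(\theta)\ge V(\theta_N),
\end{equation}
with equality under {\rm(H)}. Moreover, every $u\in\mathcal U_c$ satisfies
\begin{equation}\label{qv}
V(\theta)-J_N(u)\le\E\int_0^T\Tr\big(P_\theta\,d\langle x^{(N)}\rangle\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $y_i=x_i-x^{(N)}$, $v_i=u_i-u^{(N)}$ and $\sigma_i=Cx_i+Du_i+\tilde Fx^{(N)}$. Since $\Av y_i=0$ and $\Av v_i=0$,
\begin{equation}\label{split}
J_N(u)=\E\cM(0;x^{(N)},u^{(N)})+\E\Av\Big\{\int_0^T\big(\|y_i\|_Q^2+\|v_i\|_R^2\big)dt+\|y_i(T)\|_G^2\Big\}.
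\end{equation}
The deviations satisfy $y_i(0)=0$ and
\[
dy_i=(Ay_i+Bv_i)dt+\sqrt\theta\sum_j\Big(\delta_{ij}-\frac1N\Big)\sigma_j\,dW_j .
\]
Fix $\vartheta\ge\theta_0$ and $\lambda>0$. Let $P=P^\lambda_\vartheta$, with the corresponding $\Theta$ and $\Upsilon$. Since $\sum_i(\delta_{ij}-1/N)^2=1-1/N$, the second-order term in It\^o's formula for $\Av\|y_i\|_P^2$ is $\theta_N\Av\|\sigma_i\|_P^2\,dt$. Also,
\[
\Av\|\sigma_i\|_P^2=\|\hat Cx^{(N)}+Du^{(N)}\|_P^2+\Av\|Cy_i+Dv_i\|_P^2 .
\]
With \eqref{ric} and \eqref{split}, this gives the identity
\begin{equation}\label{ident}
\begin{aligned}
J_N(u)+\lambda\E\int_0^T\Av|v_i|^2dt={}&\E\cM(\vartheta P;x^{(N)},u^{(N)})+\E\int_0^T\Av\|v_i-\Theta y_i\|_\Upsilon^2dt\\
&+(\theta_N-\vartheta)\,\E\int_0^T\Av\|\sigma_i\|_P^2dt .
\end{aligned}
\end{equation}
By Lemma \ref{lem:jensen}, the first term on the right is at least $\Phi(\vartheta P_\vartheta)=V(\vartheta)$.

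Take $\vartheta=\theta_N$ and let $\lambda\downarrow0$ with $u$ fixed. This gives \eqref{comp}. The choice $\vartheta=\theta$ gives \eqref{qv} in the same way, because $d\langle x^{(N)}\rangle=(\theta/N)\Av\sigma_i\sigma_i^T\,dt$.

Now assume (H) and take $\vartheta=\theta_N$. Let $(\hat x,\hat u)$ be the minimizer in \eqref{Vlam} at level $\theta_N$, and use the centralized feedback $u_i=\hat u+\Theta(x_i-x^{(N)})$. Then $u^{(N)}=\hat u$ and $v_i=\Theta y_i$. By (H), $x^{(N)}-\hat x$ stays in $\cN$, and hence $\cM(\vartheta P;x^{(N)},\hat u)=\cM(\vartheta P;\hat x,\hat u)$. So \eqref{ident} gives $J_N(u)\le V^\lambda(\theta_N)$. Let $\lambda\downarrow0$.
\end{proof}

By \eqref{qv}, a team that beats the mean-field value by a fixed amount must give the state-average an expected quadratic variation bounded below independently of $N$. The next result bounds what can be gained without full communication.

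\begin{proposition}\label{prop:groups}
Let $Q,R,G\ge0$ and $F=\tilde F=0$. Partition the agents into groups of at most $\alpha N$ members, where $0<\alpha\le1$. If each control is adapted to the Brownian motions of its own group, then
\[
J_N(u)\ge(1-\alpha)V(\theta).
\]
In particular, $V_N^d(\theta)\ge(1-1/N)V(\theta)$.
\end{proposition}

\begin{proof}
Put $w_i=x_i-\E x_i$. Different groups are independent. The Cauchy--Schwarz inequality within each group therefore gives $\E\|w^{(N)}\|_Q^2\le\alpha\E\Av\|w_i\|_Q^2$. Hence
\[
\E\Av\|x_i-x^{(N)}\|_Q^2\ge\E\Av\|w_i-w^{(N)}\|_Q^2\ge(1-\alpha)\E\Av\|w_i\|_Q^2 .
\]
The same argument applies to the terms of \eqref{split} with $R$ and $G$. Apply \eqref{centered} to each agent and let $\lambda\downarrow0$. The second term of \eqref{split} is then at least
\[
(1-\alpha)\theta\int_0^T\Av\|\E\sigma_i\|^2_{P_\theta}dt\ge(1-\alpha)\theta\int_0^T\|C\E x^{(N)}+D\E u^{(N)}\|^2_{P_\theta}dt .
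\]
The first term is at least $\cM(0;\E x^{(N)},\E u^{(N)})$, which is nonnegative. Thus $J_N(u)\ge(1-\alpha)\Phi(\theta P_\theta)$.
\end{proof}

\section{Decentralized control design}

Assume (A3) and $\theta\ge\theta_0$. Set $\lambda=N^{-1/2}$. Let $\Theta$ be the gain associated with $P^\lambda_\theta$, and let $(\hat x,\hat u)$ be the minimizer in \eqref{Vlam}. Both are computed off-line from uniformly convex problems of dimension $n$. Agent $i$ applies
\begin{equation}\label{design}
\left\{\begin{aligned}
&\tilde u_i=\hat u+\Theta(\alpha_i-\hat x),\\
&d\alpha_i=(A\alpha_i+B\tilde u_i+F\hat x)dt+\sqrt\theta\,(C\alpha_i+D\tilde u_i+\tilde F\hat x)dW_i,\qquad\alpha_i(0)=\xi_0 .
\end{aligned}\right.
\end{equation}
Then $\tilde u_i\in\mathcal U_i$ and $\E\alpha_i=\hat x$. By the proof of Proposition \ref{prop:V}, the pairs $(\alpha_i,\tilde u_i)$ are independent copies of an optimal pair for $V^\lambda(\theta)$. Since $J(\tilde u_1)\ge V(\theta)$, we obtain
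\begin{equation}\label{energy}
V(\theta)\le J(\tilde u_1)\le V^\lambda(\theta),\qquad
\lambda\E\int_0^T|\tilde u_1|^2dt\le V^\lambda(\theta)-V(\theta)\longrightarrow0 .
\end{equation}

\section{Asymptotic social optimality}

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:copies}
Let $u=(u_1,\dots,u_N)$, with $u_i\in\mathcal U_i$, consist of independent copies of a control for Problem \ref{PMF}. Then
\begin{equation}\label{copies1}
|J_N(u)-J(u_1)|\le\frac L{\sqrt N}\Big(1+\E\int_0^T|u_1|^2dt\Big).
\end{equation}
If $Q\gg0$, $G>0$ and $R\ge0$, then also
\begin{equation}\label{copies2}
|J_N(u)-J(u_1)|\le\frac LNJ(u_1).
\end{equation}
The constants do not depend on the control.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

The next lemma describes the degeneracy of $P_\theta$. Its point is that the subspace $\cS$ does not depend on $\theta$.

\begin{lemma}\label{lem:kernel}
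Let $A,B,C,D,Q,R$ be constant, with $Q,R\ge0$. Suppose that $G>0$ or $G=0$. There is a subspace $\cS$ such that the orthogonal projection $\pi$ onto $\cS^\perp$ has the following properties for every $\theta>0$.
\begin{enumerate}
\item[(i)] $P_\theta\le L\pi$.
\item[(ii)] If $G>0$, then $P_\theta\ge c\pi$ on $[0,T]$ for some $c=c(\theta)>0$.
\item[(iii)] If $G=0$ and $0<\delta<T$, then $P_\theta\ge c\pi$ on $[0,T-\delta]$ for some $c=c(\theta,\delta)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

We now convert such bounds into continuity in $\theta$. Suppose that $Q,R,G\ge0$. For bounded measurable $S\ge0$, let $\Psi(S)(t)$ be the value matrix of the deterministic problem
\[
\dot y=Ay+Bv,\qquad \int_t^T\big(\|y\|_Q^2+\|v\|_R^2+\|Cy+Dv\|_S^2\big)ds+\|y(T)\|_G^2 .
\]
Define $\Psi^\lambda$ in the same way with $R+\lambda I$. The map $\Psi$ is nondecreasing and concave, being an infimum of nondecreasing affine maps. Equation \eqref{ric} is also the Riccati equation of the deterministic problem with $S=\theta P^\lambda_\theta$, so $P^\lambda_\theta=\Psi^\lambda(\theta P^\lambda_\theta)$. Taking the infimum over $\lambda$ gives
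\begin{equation}\label{fixed}
P_\theta=\Psi(\theta P_\theta).
\end{equation}

\begin{lemma}\label{lem:interp}
Let $Q,R,G\ge0$. Suppose that $H$ is bounded and measurable, with
\[
0\le H\le\Psi(\theta H)\qquad\text{and}\qquad P_{\theta/2}\ge cH
\]
for some $c\in(0,1]$. Then, for $0<\varepsilon\le c/4$,
\[
V\big((1-\varepsilon)\theta\big)\ge(1-\varepsilon)(1-4\varepsilon/c)\,\Phi(\theta H).
\]
\end{lemma}

\begin{proof}
Put $s=4\varepsilon/c$, $\vartheta=(1-\varepsilon)\theta$ and $K=(1-s)H+sP_{\theta/2}$. Then
\[
\vartheta K-\Big[(1-s)\theta H+s\frac\theta2P_{\theta/2}\Big]
=\theta\Big[s\Big(\frac12-\varepsilon\Big)P_{\theta/2}-\varepsilon(1-s)H\Big]\ge0 .
\]
Monotonicity, concavity and \eqref{fixed} give $K\le\Psi(\vartheta K)$.

The matrix $K^\lambda=\Psi^\lambda(\vartheta K)$ is absolutely continuous, $K^\lambda(T)=G$ and $K^\lambda\ge K$. Its Riccati equation gives
\[
\mathcal L^\lambda_\vartheta[K^\lambda](x,v)\ge\vartheta\|Cx+Dv\|^2_{K^\lambda-K}\ge0 .
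\]
By Lemma \ref{lem:P}(i), $P^\lambda_\vartheta\ge K^\lambda\ge(1-s)H$. Hence $V(\vartheta)\ge\Phi((1-\varepsilon)(1-s)\theta H)$. Finally, $\Phi(aS)\ge a\Phi(S)$ for $a\in[0,1]$, because all terms of \eqref{M} are nonnegative.
\end{proof}

\subsection{Asymptotic optimality}
We write $V(\theta-)$ for the left limit of $V$ at $\theta$.

\begin{theorem}\label{thm:main}
Assume {\rm(A3)} and let $\theta>\theta_0$. The controls \eqref{design} satisfy $J_N(\tilde u)\to V(\theta)$ and
\begin{equation}\label{loss}
\limsup_{N\to\infty}\big(J_N(\tilde u)-V_N(\theta)\big)\le V(\theta)-V(\theta-).
\end{equation}
In particular, they are asymptotically socially optimal at all but countably many $\theta>\theta_0$.

If $Q,R,G\ge0$, $F=\tilde F=0$ and {\rm(H)} holds, then for every $\theta>0$
\begin{equation}\label{exact}
\lim_{N\to\infty}\big(V_N^d(\theta)-V_N(\theta)\big)=V(\theta)-V(\theta-).
\end{equation}
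\end{theorem}

\begin{proof}
Since $\lambda=N^{-1/2}$, \eqref{energy} and \eqref{copies1} give $J_N(\tilde u)\to V(\theta)$. With \eqref{comp}, this proves \eqref{loss}. The function $V$ is nondecreasing, so it has at most countably many jumps. Under the additional assumptions, $V_N(\theta)=V(\theta_N)\to V(\theta-)$ by Theorem \ref{thm:comp}, and $V_N^d(\theta)\to V(\theta)$ by Proposition \ref{prop:groups} and the first assertion.
\end{proof}

\begin{theorem}\label{thm:const}
Let $A,B,C,D,Q,R$ be constant, with $Q,R\ge0$. Suppose that either
\begin{enumerate}
\item[(i)] $G>0$, or
\item[(ii)] $G=0$ and $F,\tilde F,\Gamma$ are also constant.
\end{enumerate}
Then the controls \eqref{design} are asymptotically socially optimal at every $\theta>0$.
\end{theorem}

\begin{proof}
By \eqref{loss}, it suffices to prove $V(\theta-)=V(\theta)$.

(i) Lemma \ref{lem:kernel} gives $P_{\theta/2}\ge cP_\theta$ for some $c\in(0,1]$. By \eqref{fixed}, Lemma \ref{lem:interp} applies with $H=P_\theta$. For small $\varepsilon>0$ it gives
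\begin{equation}\label{lip}
V\big((1-\varepsilon)\theta\big)\ge(1-L\varepsilon)V(\theta).
\end{equation}

(ii) For $0<\delta<T$, put $H_\delta(t)=P_\theta(t+\delta)$ on $[0,T-\delta]$ and $H_\delta(t)=0$ afterwards. For $t\le T-\delta$, discard the cost on $[T-\delta,T]$ and translate time. This gives
\[
\Psi(\theta H_\delta)(t)\ge\Psi(\theta P_\theta)(t+\delta)=H_\delta(t).
\]
Lemma \ref{lem:kernel} gives $P_{\theta/2}\ge c_\delta H_\delta$ with $c_\delta>0$. Letting $\varepsilon\downarrow0$ in Lemma \ref{lem:interp}, we obtain $V(\theta-)\ge\Phi(\theta H_\delta)$.

Let $(\hat x,\hat u)$ be admissible in the mean problem. Put $\hat u_\delta=0$ on $[0,\delta]$ and $\hat u_\delta(t)=\hat u(t-\delta)$ afterwards. For $t\ge\delta$, the corresponding state satisfies
\[
\hat x_\delta(t)-\hat x(t-\delta)=\big(e^{\hat At}-e^{\hat A(t-\delta)}\big)\xi_0 ,
\]
and $P_\theta(t)=H_\delta(t-\delta)$. The triangle inequality and the continuity of translations of $\eta$ in $L^2$ give
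\[
\cM(\theta P_\theta;\hat x_\delta,\hat u_\delta)^{1/2}\le\cM(\theta H_\delta;\hat x,\hat u)^{1/2}+o(1)\qquad(\delta\downarrow0),
\]
uniformly in $\hat u$. Hence $V(\theta)\le\liminf_{\delta\downarrow0}\Phi(\theta H_\delta)\le V(\theta-)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $Q\gg0$, $G>0$ and $R\ge0$. For Lebesgue-almost every $\theta>0$,
\[
V_N^d(\theta)-V_N(\theta)=O(1/N).
\]
If $A,B,C,D,Q,R$ are constant, this holds for every $\theta>0$.
\end{theorem}

\begin{proof}
Taking the infimum in \eqref{copies2} gives $V^d_N(\theta)\le(1+L/N)V(\theta)$. By \eqref{comp}, it remains to show $V(\theta)-V(\theta_N)=O(1/N)$. This holds wherever the monotone function $V$ has a finite derivative. For constant coefficients it holds everywhere, by \eqref{lip}.
\end{proof}

\section{Examples}

Both examples use one scalar computation. Let $\kappa,\ell>0$, and consider $dy=v\,ds+\sqrt\kappa\,sv\,dW$ with cost $\E\,y(\ell)^2$. Its value from time $s\in(0,\ell]$ is $P(s)y^2$, where
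\begin{equation}\label{scalar}
P(s)=\exp\Big\{\frac1\kappa\Big(\frac1\ell-\frac1s\Big)\Big\}.
\end{equation}
Indeed, the drift of $P(s)y^2$ is $P(s)\big(y/(\sqrt\kappa s)+\sqrt\kappa\,sv\big)^2$.

\subsection{Failure with constant coefficients}
Let $T=1$ and $\xi_0=0$. Each agent has state $(y_1,y_2,z,r_1,r_2,r_3)$ and control $(v,a)$. We omit the index of the agent. The dynamics are
\begin{equation}\label{ex1}
\left\{\begin{aligned}
dy_1&=(v-y_2)\,dt+\sqrt\theta\,v\,dW,&\qquad dr_1&=r_2\,dt+\sqrt\theta\,(a+\tfrac32z)\,dW,\\
dy_2&=\sqrt\theta\,v\,dW,& dr_2&=r_3\,dt-\sqrt\theta\,(2a+z)\,dW,\\
dz&=(v+a)\,dt,& dr_3&=2\sqrt\theta\,a\,dW,
\end{aligned}\right.
\end{equation}
and the individual cost is
\begin{equation}\label{ex1cost}
\E\Big[\big(y_1(1)-y_1^{(N)}(1)\big)^2+\big(r_1(1)-r_1^{(N)}(1)+z^{(N)}(1)-1\big)^2\Big].
\end{equation}
This is \eqref{state}--\eqref{cost} with $F=\tilde F=0$, $Q=0$, $R=0$ and, in the standard basis of $\mathbb R^6$,
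\[
G=e_1e_1^T+e_4e_4^T,\qquad\bar\Gamma=e_1e_1^T+e_4(e_4-e_3)^T,\qquad\bar\eta=e_4 .
\]
The dynamics are decoupled, so in Problem 2 an agent would learn nothing more by observing its own state.

\begin{theorem}\label{thm:ex1}
For \eqref{ex1}--\eqref{ex1cost} at $\theta=1$ and every $N\ge2$,
\[
V_N(1)=0,\qquad V_N^d(1)\ge\frac13\Big(1-\frac1N\Big).
\]
Moreover, $V_N^d(1)\to V(1)=1/3$. If the population is split into two equal groups and each control is adapted to the noises of its own group, then $J_N(u)\ge1/6$.
\end{theorem}

\begin{proof}
Condition (H) holds with $\cN=\{z=0\}$. We compute $V$. Put
\[
y=y_1-(1-t)y_2,\qquad r=r_1+(1-t)r_2+\tfrac12(1-t)^2r_3 .
\]
Then $y(1)=y_1(1)$, $r(1)=r_1(1)$, and
\[
dy=v\,dt+\sqrt\theta\,tv\,dW,\qquad dr=\sqrt\theta\,w\,dW,\qquad\text{where }w=t^2a+(t+\tfrac12)z .
\]
From any time $t>0$, the isolated agent can choose $a$ so that $w=0$. By \eqref{scalar},
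\[
\|x\|^2_{P_\theta(t)}=e^{(1-1/t)/\theta}y^2+r^2 .
\]
The cost of the mean problem with $S=\theta P_\theta$ is therefore
\[
\cM=\theta\int_0^1\big(e^{(1-1/t)/\theta}t^2\hat v^2+\hat w^2\big)dt+\big(\hat z(1)-1\big)^2 .
\]
Let $p(t)=te^{(1-1/t)/2}$. Then $p(0+)=0$, $p(1)=1$ and $\dot p=(t+\frac12)p/t^2$. Hence
\begin{equation}\label{zrep}
\hat z(1)=\int_0^1\Big(p\hat v+\frac p{t^2}\hat w\Big)dt,\qquad\int_0^1\frac{p^2}{t^4}dt=1 .
\end{equation}
Write $1=(1-\hat z(1))+\hat z(1)$ and apply the Cauchy--Schwarz inequality. This gives
\[
1\le\cM\Big(1+\frac{1+\mathcal I(\theta)}\theta\Big)\quad\text{if }\mathcal I(\theta)<\infty,
\qquad \mathcal I(\theta)=\int_0^1e^{(1-1/\theta)(1-1/t)}dt .
\]
Every square-integrable pair $(\hat v,\hat w)$ that vanishes near $t=0$ is produced by an admissible control. So the inequality is sharp, and the infimum of $\cM$ is zero if $\mathcal I(\theta)=\infty$. Thus
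\[
V(\theta)=\frac{\theta}{\theta+1+\mathcal I(\theta)} .
\]
Now $\mathcal I(\theta)=\infty$ for $\theta<1$, and $\mathcal I(1)=1$. So $V(\theta)=0$ for $\theta<1$, and $V(1)=1/3$. The assertions follow from Theorem \ref{thm:comp}, Proposition \ref{prop:groups} and Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The equality $V_N(1)=0$ can be checked directly. In this remark, the subscript $i$ labels the agent. Take $0<\delta<1/2$ and $\hat v=\mathbf 1_{[\delta,2\delta]}/(\delta p)$. Use zero controls before time $\delta$, and afterwards
\[
v_i=\hat v-\frac{y_i-y^{(N)}}{\theta_Nt^2},\qquad a_i=-\frac{t+\frac12}{t^2}\,z_i ,\qquad\theta_N=1-\frac1N .
\]
Then $w=0$ for every agent, and $z^{(N)}(1)=1$ by \eqref{zrep}. The dispersion $q=\E\Av(y_i-y^{(N)})^2$ solves $\dot q=-q/(\theta_Nt^2)+\theta_Nt^2\hat v^2$. Hence
\[
J_N=q(1)\le\frac1\delta\exp\Big\{\frac{1-1/(2\delta)}{N-1}\Big\},
\]
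which tends to zero as $\delta\downarrow0$ for each fixed $N$.
\end{remark}

\subsection{Arbitrary countable exceptional sets}

\begin{theorem}\label{thm:ex2}
Let $\mathcal E\subset(0,\infty)$ be finite or countable. There is a model satisfying {\rm(A1)} and {\rm(A2)}, with $n=m=2$, $F=\tilde F=0$, $Q\ge0$, $R=0$ and $G=0$, whose set of exceptional levels is exactly $\mathcal E$.
\end{theorem}

\begin{proof}
Enumerate $\mathcal E=\{\vartheta_1,\vartheta_2,\dots\}$. Choose $0<\ell_j\le\sqrt{\vartheta_j}$ with $4\sum_j\ell_j\le T=1$. Each agent has state $(y,z)$, initially zero, and control $(v,a)$. The $j$th of a sequence of consecutive time blocks consists of four phases, each of length $\ell_j$.
\begin{enumerate}
\item The dynamics are $dy=v\,dt$ and $dz=a\,dt$. There is no cost.
\item The state is frozen. The running cost is $(y-y^{(N)}+z^{(N)})^2$.
\item There is no cost. In the local time $s\in(0,\ell_j]$,
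\[
dy=v\,ds+\sqrt{\theta/\vartheta_j}\,sv\,dW,\qquad dz=p_j(s)v\,ds,\qquad p_j(s)=se^{(1/\ell_j-1/s)/2}.
\]
\item The state is frozen. The running cost is $(y-y^{(N)}+z^{(N)}-1)^2$.
\end{enumerate}
Outside the blocks, all coefficients vanish. The coefficients are bounded, the costs have the form \eqref{cost} with $\Gamma=e_1(e_1-e_2)^T$, and (H) holds with $\cN=\{z=0\}$.

The first phase allows the state to be reset at no cost. Hence the isolated and mean problems both split over the blocks. Put $\kappa=\theta/\vartheta_j$. By \eqref{scalar}, the isolated value in the third phase is $\ell_je^{(1/\ell_j-1/s)/\kappa}y^2$. Block $j$ therefore contributes
\[
\ell_j\inf_{z_0,\hat v}\Big\{z_0^2+\kappa\int_0^{\ell_j}e^{(1/\ell_j-1/s)/\kappa}s^2\hat v^2ds+\Big(z_0+\int_0^{\ell_j}p_j\hat v\,ds-1\Big)^2\Big\}
\]
to $V(\theta)$. The Cauchy--Schwarz argument of Theorem \ref{thm:ex1} gives
\[
V(\theta)=\sum_j\frac{\ell_j}{2+\mathcal I_j(\theta)},\qquad
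\mathcal I_j(\theta)=\frac{\vartheta_j}\theta\int_0^{\ell_j}e^{(1-\vartheta_j/\theta)(1/\ell_j-1/s)}ds .
\]
The $j$th term vanishes for $\theta<\vartheta_j$. It is positive and continuous on $[\vartheta_j,\infty)$. The series converges uniformly, so $V(\theta)>V(\theta-)$ exactly when $\theta\in\mathcal E$. Apply \eqref{exact}.
\end{proof}

\section{Conclusion}

Convexity of an LQG social cost does not imply asymptotic social optimality of decentralized controls, even for constant coefficients and positive semidefinite weights. Under (A3), and above the level $\theta_0$, the advantage of a large centralized team over the mean-field agent is at most that of reducing the noise variance by the fraction $1/N$. The limiting loss is then bounded by the left jump of a monotone function, and this bound is attained. The examples rely on a precisely tuned noise level, as Theorem \ref{thm:main} shows they must. We have not treated indefinite problems outside (A3), and we do not know whether a model with constant coefficients can have infinitely many exceptional levels.

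\appendix

\section{Proof of Lemma \ref{lem:kernel}}

Put $h(x,v)=(Q^{1/2}x,R^{1/2}v)$, so that the isolated running cost is $|h|^2$. Define
\[
\cS=\{x:\ \text{for every }\theta>0,\ P_\theta(t)x=0\text{ for a.e. }t\}.
\]
Then $P_\theta=\pi P_\theta\pi$ a.e., which proves (i).

\medskip\noindent\emph{Step 1: a bound on the projected drift.}
Fix $\theta>0$ and write $P=P_\theta$. Integrate \eqref{ric} over $[s,t]$ with $(x,v)$ fixed, and let $\lambda\downarrow0$. The quadratic form
\begin{equation}\label{diss}
\begin{aligned}
q_{s,t}(x,v)={}&x^T\big(P(t)-P(s)\big)x\\
&+\int_s^t\big[2x^TP(Ax+Bv)+\theta\|Cx+Dv\|_P^2+|h(x,v)|^2\big]dr
\end{aligned}
\end{equation}
is therefore nonnegative.

Suppose that $x_0\in\cS$, $Cx_0+Dv_0\in\cS$ and $h(x_0,v_0)=0$. Then $q_{s,t}(x_0,v_0)=0$ for a.e.\ $s<t$, so $(x_0,v_0)$ lies in the kernel of $q_{s,t}$. Pairing it with an arbitrary $(x,0)$ gives $\int_s^tP(r)(Ax_0+Bv_0)\,dr=0$. Since $\theta$ was arbitrary, $Ax_0+Bv_0\in\cS$. By linear algebra,
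\begin{equation}\label{drift}
|\pi(Ax+Bv)|\le L\big(|\pi x|+|\pi(Cx+Dv)|+|h(x,v)|\big).
\end{equation}

Let $\cR$ be the linear space of all quadruples
\[
(z,b,\sigma,h)=\big(\pi x,\ \pi(Ax+Bv),\ \pi(Cx+Dv),\ h(x,v)\big).
\]
Along any admissible pair $(y,v)$ of the isolated problem, $z=\pi y$ satisfies $dz=b\,ds+\sqrt\theta\,\sigma\,dW$, with $(z,b,\sigma,h)\in\cR$.

\medskip\noindent\emph{Step 2: the case $G>0$.}
By \eqref{drift} and Young's inequality,
\[
2z^Tb+\theta|\sigma|^2\ge-L|z|^2-|h|^2\qquad\text{on }\cR .
\]
It\^o's formula then gives $|\pi x|^2\le e^{LT}\E\{|z(T)|^2+\int_t^T|h|^2ds\}$ for every control started from $(t,x)$. This proves (ii).

From now on $G=0$, and we may assume $\cS^\perp\ne\{0\}$.

\medskip\noindent\emph{Step 3: there is no costless invariant subspace.}
Let $\cV\subset\cS^\perp$ be a subspace. Suppose that there are linear maps $A_0,C_0:\cV\to\cV$ with $(z,A_0z,C_0z,0)\in\cR$ for all $z\in\cV$. We claim that $\cV=\{0\}$.

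For any $\theta>0$, use \eqref{diss} with $t=T$ and $P(T)=0$. For a.e.\ $s$ and all $z\in\cV$,
\[
\|z\|^2_{P(s)}\le\int_s^T\big(2z^TPA_0z+\theta\|C_0z\|_P^2\big)dr .
\]
Apply Gronwall's inequality to the norm of the form $P(s)$ restricted to $\cV$. It shows that this restriction vanishes a.e. Since $P\ge0$, we get $\cV\subset\cS$, which proves the claim.

\medskip\noindent\emph{Step 4: a Lyapunov inequality at every rate.}
Fix $\theta>0$. We show that for every $\rho>0$ there are $\kappa\ge1$ and a symmetric $H$ on $\cS^\perp$ such that
\begin{equation}\label{lyap}
I\le H\le\kappa I,\qquad 2z^THb+\theta\|\sigma\|_H^2+\kappa|h|^2\ge\rho\|z\|_H^2\quad\text{on }\cR .
\end{equation}
Let $\cR_0=\cR\cap\{h=0\}$. If $\cR_0=\{0\}$, take $H=I$ and $\kappa$ large. Otherwise, consider the matrices
\[
\Delta=\E\big[zb^T+bz^T+\theta\sigma\sigma^T-\rho zz^T\big],
\]
where $\omega=(z,b,\sigma,0)$ is a random vector in $\cR_0$ with $\E|\omega|^2=1$. They form a compact convex set. We claim that none of them is negative semidefinite.

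Suppose that $\Delta\le0$. Let $\cV$ be the range of $\Sigma=\E[zz^T]$, so that $z\in\cV$ a.s. For $e\perp\cV$ we have $e^T\Delta e=\theta\E(e^T\sigma)^2\le0$. Hence $\sigma\in\cV$ a.s.\ and $e^T\Delta e=0$. It follows that $0=\Delta e=\E[z\,b^Te]$. So $\E[bz^T]$ has its range in $\cV$. With $\Sigma^{-1}$ denoting the inverse on $\cV$, the maps
\[
A_0=\E[bz^T]\Sigma^{-1},\qquad C_0=\E[\sigma z^T]\Sigma^{-1}
\]
send $\cV$ into itself. For $\zeta\in\cV$,
\[
(\zeta,A_0\zeta,C_0\zeta,0)=\E\big[\omega\,z^T\Sigma^{-1}\zeta\big]\in\cR .
\]
By Step 3, $\cV=\{0\}$. Thus $z=\sigma=0$, and \eqref{drift} gives $b=0$. This contradicts $\E|\omega|^2=1$.

Now separate this compact set from the cone of negative semidefinite matrices. We obtain $H\ge0$ with $\Tr(H\Delta)>0$ for all such $\Delta$. In particular, the form $2z^THb+\theta\|\sigma\|_H^2-\rho\|z\|_H^2$ is positive definite on $\cR_0$. Adding a small multiple of $I$ to $H$ and rescaling, we may assume $H\ge I$. The form becomes nonnegative on all of $\cR$ after adding a large multiple of $|h|^2$. This proves \eqref{lyap}.

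The infimum of the admissible $\kappa$ is a finite semialgebraic function of $\rho$, by the Tarski--Seidenberg theorem. A real-valued semialgebraic function on a half-line is eventually bounded by a power of its argument \cite[Section 2.6]{BCR}. So there is $p\ge1$ such that \eqref{lyap} holds with $\kappa=\rho^p$ for all large $\rho$.

\medskip\noindent\emph{Step 5: iteration.}
For large $\rho$ and $s<s'$, It\^o's formula for $e^{-\rho r}\|z(r)\|_H^2$ and \eqref{lyap} give
\begin{equation}\label{step}
\E|z(s)|^2\le\rho^p\Big(e^{-\rho(s'-s)}\E|z(s')|^2+\E\int_s^{s'}|h|^2dr\Big).
\end{equation}
Consider any control started from $(t,x)$, where $t\le T-\delta$. Put $t_j=t+\delta(1-2^{-j})$ and $\rho_j=4^j\rho_0$. Choose $\rho_0$ so large that \eqref{step} holds for all $\rho\ge\rho_0$ and
\[
\rho_j^p\exp\big(-\rho_j\delta2^{-j-1}\big)\le4^{-p}\qquad\text{for all }j\ge0 .
\]
This choice does not depend on $t$, $x$ or the control. With $a_j=4^{-jp}\E|z(t_j)|^2$, inequality \eqref{step} gives
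\[
a_j\le a_{j+1}+\rho_0^p\,\E\int_{t_j}^{t_{j+1}}|h|^2dr .
\]
The control is admissible, so $\sup_r\E|z(r)|^2<\infty$ and $a_j\to0$. Summing over $j$ gives $|\pi x|^2\le\rho_0^p\E\int_t^T|h|^2dr$. This proves (iii). \qed

\section{Proof of Lemma \ref{lem:copies}}

Let $\alpha_i$ be the state of Problem \ref{PMF} under $u_i$, and let $x_i$ solve \eqref{state}. Put $\hat x=\E\alpha_1$, $w=\alpha^{(N)}-\hat x$ and $e_i=x_i-\alpha_i$. By independence, $\E|w|^2=\E|\alpha_1-\hat x|^2/N$. Also $e_i(0)=0$ and
\begin{equation}\label{err}
de_i=\big(Ae_i+F(e^{(N)}+w)\big)dt+\sqrt\theta\,\big(Ce_i+\tilde F(e^{(N)}+w)\big)dW_i .
\end{equation}
Let $\Lambda=\E\{\int_0^T|\alpha_1-\hat x|^2dt+|\alpha_1(T)-\hat x(T)|^2\}$. Gronwall's inequality for $\max_i\E|e_i|^2$ gives $\sup_t\max_i\E|e_i(t)|^2\le L\Lambda/N$.

By symmetry, $J_N(u)=\mathcal J_1(u)$. The control terms of $\mathcal J_1(u)$ and $J(u_1)$ coincide. Put $g=e_1-\Gamma(e^{(N)}+w)$ and $\bar g=e_1(T)-\bar\Gamma(e^{(N)}(T)+w(T))$. Then
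\begin{equation}\label{diff}
\begin{aligned}
J_N(u)-J(u_1)={}&\E\int_0^T\big(2g^TQ(\alpha_1-\Gamma\hat x-\eta)+\|g\|_Q^2\big)dt\\
&+\E\big(2\bar g^TG(\alpha_1(T)-\bar\Gamma\hat x(T)-\bar\eta)+\|\bar g\|_G^2\big),
\end{aligned}
\end{equation}
and $\E\{\int_0^T|g|^2dt+|\bar g|^2\}\le L\Lambda/N$. Since $\sup_t\E|\alpha_1(t)|^2\le L(1+\E\int_0^T|u_1|^2dt)$, the Cauchy--Schwarz inequality gives \eqref{copies1}.

Now let $Q\gg0$, $G>0$ and $R\ge0$. Then $\Lambda\le LJ(u_1)$. Denote conditional expectation given $\mathcal F^1_t$ by a star. We have $w^*=(\alpha_1-\hat x)/N$. The processes $e_i^*$ satisfy \eqref{err} with every process starred and with the stochastic integrals removed for $i\ne1$. Gronwall's inequality now gives
\[
\E\Big\{\int_0^T|g^*|^2dt+|\bar g^*|^2\Big\}\le\frac{L\Lambda}{N^2}.
\]
Since $\alpha_1$ is $\mathbb F^1$-adapted, we may replace $g,\bar g$ by $g^*,\bar g^*$ in the linear terms of \eqref{diff}. These terms are then bounded by $LJ(u_1)^{1/2}\Lambda^{1/2}/N$, and \eqref{copies2} follows. \qed

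\end{document}
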